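# The Probability That Banach's Theorem Holds for a Gaussian Conjugate Partial-Symmetric Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banach's theorem equates the largest singular value of a symmetric tensor with its largest absolute eigenvalue. Jiang, Li and Zhang showed that this identity can fail for conjugate partial-symmetric tensors, and gave a sufficient condition for it. We determine how large a class, in Gaussian measure, any sufficient condition can cover. For every fixed order $2d\ge4$ and large dimension $n$, a standard Gaussian conjugate partial-symmetric tensor satisfies the identity with probability of exact order $n^{-1/2}$. The ratio of the two sides is $1+\frac{\log n}{4n\log\nu}+O_P(1/n)$, where $\nu>1$ is an explicit constant depending on $d$. As an application, we show for the same random tensors that recovering a symmetric solution from the span of an optimal pair of singular vectors asymptotically loses a factor $2^{d-1}$.

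## 1 Introduction

By a theorem of Banach [3], a symmetric multilinear form attains its largest modulus over unit vectors at a point where all its arguments agree. In optimization, this allows the variables of a polynomial problem to be decoupled without changing the optimal value.

Jiang, Li and Zhang [12] studied the corresponding identity for conjugate partial-symmetric (CPS) tensors, which generalize Hermitian matrices to order $2d$:
$$
\max_{\|x\|=1}|\mathcal F(\bar x,\dots,\bar x,x,\dots,x)|=\max_{\|x_1\|=\dots=\|x_{2d}\|=1}|\mathcal F(x_1,\dots,x_{2d})|. \tag{1}
$$
It holds for $d=1$. It fails for the form $\bar x_1^2x_2^2+\bar x_2^2x_1^2$ on $\mathbb C^2$ [12, Example 5.1]. It holds again if the form is a sum of squared moduli of complex forms [12, Theorem 5.5]. Hübener et al. [11] had obtained a related positive result and a related counterexample in quantum information. Fu, Jiang and Li [10] later studied the corresponding rank-one approximations.

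The positivity condition covers a proportion of at most $2^{-\binom{n+d-1}{d}}$ of the unit sphere of CPS tensors. So one may ask: *What proportion could a better condition cover, and by how much does (1) fail for a typical tensor?*

We answer both questions for fixed $d\ge2$ and $n\to\infty$. The proportion on which (1) holds lies between two constant multiples of $n^{-1/2}$. Thus every sufficient condition misses asymptotically all tensors, while the true domain of validity is far larger than the positive semidefinite cone. The typical relative gap is of order $(\log n)/n$, and we find its constant.

The closest earlier work concerns spin glasses. For real symmetric Gaussian tensors, Auffinger, Ben Arous and Černý [1] computed the expected number of critical points. Subag [15] computed the second moment, and Subag and Zeitouni [16] obtained the logarithmic correction and the limit law of the maximum. For real multipartite models, leading constants were established by Kivimae [13] and by Bates and Sohn [5]. Dartois and McKenna [7, 8] proved upper bounds that also cover complex tensors.

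We follow the moment strategy of [15, 16]. Leading order estimates cannot decide (1), because its two sides turn out to have the same leading term. The answer depends on polynomial factors. Near the top, the expected number of eigenvectors above a level $t$ has order $n^{-1}e^{n\Theta(t)}$. The expected number of nearly orthogonal pairs of singular vectors has order $n^{-1}e^{2n\Theta(t)}$, with the same function $\Theta$. When the second number is $1$, the first is $n^{-1/2}$. Making this rigorous requires control of up to four vectors with arbitrary complex overlaps. We obtain it for all $d\geq2$ by a triangular choice of test tensor (Proposition 4.4).

Section 2 fixes the notation and tools, and Section 3 states the main theorems. Section 4 proves the deterministic inequalities, and Section 5 uses them to count stationary points. The main theorems are proved in Section 6. Section 7 gives the application, and Section 8 concludes.

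## 2 Preparation

Throughout, $d\ge2$ is fixed, $p=2d$, and $n$ is sufficiently large. The letters $c,C$ denote positive constants independent of $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $Z_n=O_P(a_n)$ if the sequence $Z_n/a_n$ is tight.

We put $\langle x,y\rangle=x^{\mathrm H}y$ and abbreviate $x^{\otimes j}$ to $x^j$. The unit sphere of $\mathbb C^n$ is $\mathbb S$. Norms are Euclidean (Frobenius), except for the operator norm $\|\cdot\|_{\rm op}$.

### 2.1 CPS tensors and their two norms

Let $P$ be the orthogonal projection of $(\mathbb C^n)^{\otimes d}$ onto the symmetric tensors. We identify a CPS tensor with its square flattening, which is a Hermitian matrix $F$ with $F=PFP$. These matrices form a real Euclidean space $\mathbb H$ with inner product $\operatorname{tr}(FF')$. For $x,y\in\mathbb S$ let
$$
u(x,y)=|\langle x^d,Fy^d\rangle|,\qquad \lambda(F)=\max_xu(x,x),\qquad \sigma(F)=\max_{x,y}u(x,y).
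$$
Then $\lambda$ is the left side of (1), the largest absolute C-eigenvalue in the terminology of [12]. Applying Banach's theorem to each half of the arguments shows that $\sigma$ is the right side. Both are norms, and $\lambda\le\sigma\le\|\cdot\|$.

A *standard Gaussian* CPS tensor has density proportional to $e^{-\|F\|^2/2}$ on $\mathbb H$. Its direction is uniform on the unit sphere of $\mathbb H$.

### 2.2 Gaussian tools

In all proofs we divide the standard Gaussian tensor by $\sqrt{2n}$. Then
$$
\mathbb E\,\overline{\langle a,Fb\rangle}\langle a',Fb'\rangle=\frac1{2n}\langle a',Pa\rangle\langle b,Pb'\rangle. \tag{2}
$$
We use four known facts.

**(G1) Concentration.** If $h$ is $L$-Lipschitz on $\mathbb H$, then $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2L^2/(4n)}$ for real $s$. Hence $\mathbb P(h>\mathbb Eh+s)\le e^{-ns^2/L^2}$ for $s>0$.

**(G2) Ehrhard's inequality [9].** For every norm $N$ on $\mathbb H$, the function $t\mapsto\Phi^{-1}(\mathbb P(N(F)\le t))$ is concave on $(0,\infty)$. Here $\Phi$ is the standard normal distribution function.

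**(G3) Gaussian correlation [14].** If $A,A'\subset\mathbb H$ are closed, convex and centrally symmetric, then $\mathbb P(A\cap A')\ge\mathbb P(A)\mathbb P(A')$.

**(G4) Gaussian matrices [4, Corollaries 2.2 and 2.9].** Let $X$ be a centered symmetric $N\times N$ matrix with jointly Gaussian entries. Suppose $\mathbb EX^2=s^2I$ with $s\le1$, and the covariance matrix of the entries has operator norm at most $v^2$. Let $\mathrm{sc}_s$ be the semicircle law on $[-2s,2s]$. Then, for smooth compactly supported $\ell$,
$$
\mathbb E\|X\|_{\rm op}\le2s+Cv^{1/2}(\log N)^{3/4},\qquad
\Big|\frac1N\mathbb E\operatorname{tr}\ell(X)-\int\ell\,d\mathrm{sc}_s\Big|\le Cv^2\|\ell\|_{W^{6,1}}.
$$
The free model used in [4] has law $\mathrm{sc}_s$ here, because each noncrossing pairing contributes $s^{2j}$ to its $2j$-th moment.

We also have $\mathbb E\sigma\le C$. Indeed, take a $1/(4d)$-net for each argument on the right side of (1). Then $\sigma$ is at most twice the largest modulus of $e^{Cn}$ centered Gaussian variables of variance at most $1/(2n)$.

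### 2.3 Two scalar functions

Put $E_\infty=2\sqrt{(p-1)/p}$. For $t\ge E_\infty$ and $\mu>0$ define
$$
\Omega(t)=\int\log(t-s)\,d\mathrm{sc}_{E_\infty/2}(s),\qquad
\Theta(t)=1+\log p-t^2+2\Omega(t),\qquad
\phi_t(\mu)=\log\mu+\frac{pt^2}{\mu+p-1}.
$$
Let $\nu_t\ge p-1$ be determined by $t=(\nu_t+p-1)/\sqrt{p\nu_t}$. The next lemma restates the known description of the ground state of the real $p$-spin model [1, 6].

**Lemma 2.1.** *We have*
$$
\Theta(t)=\phi_t(\nu_t)-\phi_t(1)=\log\nu_t-\frac{(\nu_t-1)(\nu_t+p-1)}{p\nu_t},\qquad
\Theta'(t)=-\frac{2(\nu_t-1)}{\sqrt{p\nu_t}}<0.
$$
*The function $\Theta$ has a unique zero $E_0>E_\infty$. If $t\ge E_0$, $\mu>1$ and $\mu\ne\nu_t$, then $\phi_t(\mu)>\phi_t(1)+\Theta(t)$.*

*Proof.* The Stieltjes transform of the semicircle law gives $\Omega'(t)=\sqrt{p/\nu_t}$. Integrating, and using $\Omega(t)-\log t\to0$ at infinity, gives $2\Omega(t)=\log(\nu_t/p)+(p-1)/\nu_t$. The formulas follow.

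The derivative $\phi_t'(\mu)$ has the sign of $(\mu-\nu_t)(\mu-(p-1)^2/\nu_t)$. For $t=E_\infty$, the function $\phi_t$ is therefore strictly increasing, so $\Theta(E_\infty)>0$. Also $\Theta(t)\to-\infty$, which gives the zero. The same sign pattern gives $\phi_t(\mu)>\min\{\phi_t(1),\phi_t(\nu_t)\}$ for $\mu>1$, $\mu\neq\nu_t$. For $t\ge E_0$ this minimum is $\phi_t(\nu_t)$. ∎

Set $\nu=\nu_{E_0}$ and $\theta=-\Theta'(E_0)$. Then $\nu$ is the only solution greater than $2d-1$ of the first equation below, and
$$
\log\nu=\frac{(\nu-1)(\nu+2d-1)}{2d\nu},\qquad E_0=\frac{\nu+2d-1}{\sqrt{2d\nu}},\qquad \theta E_0=2\log\nu. \tag{3}
$$
For $d=2$ we have $\nu\approx5.116$ and $E_0\approx1.794$.

## 3 Banach's identity for Gaussian CPS tensors

**Theorem 3.1.** *For every $d\ge2$ there are $c_d,C_d>0$ such that, for all sufficiently large $n$, a standard Gaussian CPS tensor $F$ of order $2d$ and dimension $n$ satisfies*
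$$
\frac{c_d}{\sqrt n}\le\mathbb P\big(\sigma(F)=\lambda(F)\big)\le\frac{C_d}{\sqrt n}.
$$

**Theorem 3.2.** *For the same tensors, with $d\ge2$ fixed, $n\to\infty$, and $\nu,E_0$ as in (3),*
$$
\frac{\lambda(F)}{E_0\sqrt{2n}}=1-\frac{\log n}{2n\log\nu}+O_P\Big(\frac1n\Big),\qquad
\frac{\sigma(F)}{E_0\sqrt{2n}}=1-\frac{\log n}{4n\log\nu}+O_P\Big(\frac1n\Big).
$$
*Consequently,*
$$
\frac{\sigma(F)}{\lambda(F)}=1+\frac{\log n}{4n\log\nu}+O_P\Big(\frac1n\Big).
$$

The next three sections prove these theorems.

## 4 Stationary configurations and their exponents

### 4.1 Definitions and basic properties

A *configuration* is a tuple $x=(x_1,\dots,x_k)\in\mathbb S^k$ whose indices are divided into one or two blocks of consecutive indices. Each block has size one (a *single*) or two (a *pair*). Write $i'$ for the other index in the block of $i$, with $i'=i$ for a single. Define $g_i=g_i(F)\in\mathbb C^n$ by
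$$
\langle w,g_i\rangle=\langle w\otimes x_i^{d-1},Fx_{i'}^d\rangle\qquad(w\in\mathbb C^n).
$$
The configuration is *stationary at levels* $t=(t_i)$, where $t_i=t_{i'}>0$, if
$$
g_i(F)=t_ix_i\qquad(1\le i\le k). \tag{4}
$$
A stationary single is a C-eigenvector with positive eigenvalue. After adjusting phases, the critical points of $u$ with $u>0$ are exactly the stationary pairs.

Let $V=\operatorname{span}(x_i)$ and $z_i=\bar x_i^{d-1}\otimes x_{i'}^d$. We use the Gram matrices
$$
Q_{ij}=\langle x_i,x_j\rangle,\qquad M_{ij}=\langle z_i,z_j\rangle=Q_{ji}^{d-1}Q_{i'j'}^d.
$$
Note that $Q\succ0$ implies $M\succ0$.

Regard $(\mathbb C^n)^k$ as a real Euclidean space. The linear map $g=(g_i)$ takes its values in
$$
\mathbb L=\{w:\langle x_{i'},w_{i'}\rangle=\overline{\langle x_i,w_i\rangle}\text{ for all }i\}.
$$
This space has dimension $k(2n-1)$, and $\mathbb L^\perp=\{(\alpha_ix_i):\alpha_{i'}=-\bar\alpha_i\}$. The adjoint of $g$ is
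$$
S(w)=\tfrac12(Z+Z^{\mathrm H}),\qquad Z=\sum_iP(w_i\otimes x_i^{d-1})(x_{i'}^d)^{\mathrm H}.
$$
Put $\Lambda_{ij}=\langle x_i,w_j\rangle$. Expanding $2\|S(w)\|^2=\operatorname{tr}Z^{\mathrm H}Z+\operatorname{Re}\operatorname{tr}Z^2$ gives
$$
\begin{aligned}
p\|S(w)\|^2={}&\Big\|\sum_iw_iz_i^{\mathrm H}\Big\|^2+(d-1)\sum_{i,j}\overline{\Lambda_{ij}}\Lambda_{ji}Q_{ji}^{d-2}Q_{i'j'}^d\\
&+d\operatorname{Re}\sum_{i,j}\Lambda_{ji}\Lambda_{i'j'}(Q_{ji}Q_{i'j'})^{d-1}.
\end{aligned} \tag{5}
$$

**Lemma 4.1.** *If $Q\succ0$, then $\ker S=\mathbb L^\perp$, and*
$$
\det(S^*S|_{\mathbb L})=D\,(\det M/p^k)^{2(n-k)},\qquad\text{where }c(\det Q)^C\le D\le C.
$$
*The least singular value of $S|_{\mathbb L}$ is at least $c$ when $Q$ is near $I$.*

*Proof.* By (5), the form $\|S(w)\|^2$ splits over $\mathbb L=(V^\perp)^k\oplus(\mathbb L\cap V^k)$. On the first summand it equals $p^{-1}\sum_{i,j}\langle w_j,w_i\rangle M_{ij}$, which has real determinant $(\det M/p^k)^{2(n-k)}$.

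The second summand has bounded dimension. On it, write $w_i=\sum_j\gamma_{ji}x_j$. The map sending the $x_j$ to an orthonormal basis has norm at most $C(\det Q)^{-1/2}$. Applying it in all $2d$ modes and using (5) with $Q=I$ gives
$$
C(\det Q)^{-2d}\|S(w)\|^2\ge\sum_{i\ne j}|\gamma_{ji}|^2+\frac d2\sum_i|\gamma_{ii}+\overline{\gamma_{i'i'}}|^2\ge c\operatorname{dist}(w,\mathbb L^\perp)^2=c\|w\|^2.
$$
Together with $\|S(w)\|\le C\|w\|$, this proves the lemma. ∎

Define the *cost* and the *exponent* of a configuration by
$$
\Gamma=\sup_w\Big\{2\sum_it_i\operatorname{Re}\langle w_i,x_i\rangle-\|S(w)\|^2\Big\},\qquad
\Psi=\log\frac{\det Q}{\det M}+\sum_it_i^2-\Gamma. \tag{6}
$$
If $Q\succ0$, then $\Gamma=\|T\|^2$, where $T\in\mathbb H$ is the solution of (4) of least norm.

By (5), the supremum may be restricted to $V^k$. So $\Gamma$ and $\Psi$ depend only on $(Q,t)$ and the block sizes, and not on $n$. Realizing the $x_i$ as the columns of $Q^{1/2}$ shows that $\Gamma$ is a supremum of continuous functions of $(Q,t)$. Hence $\Psi$ is upper semicontinuous, with values in $[-\infty,\infty)$, wherever $\det M>0$.

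**Lemma 4.2.** *Let $T_0=\sum_it_ix_i^d(x_{i'}^d)^{\mathrm H}$. As $Q\to I$, uniformly for bounded levels,*
$$
T=T_0+O(\|Q-I\|^3),\qquad\Psi=-\tfrac12\|Q-I\|^2+O(\|Q-I\|^3).
$$

*Proof.* Since $2d-1\ge3$,
$$
g_i(T_0)=\sum_jt_jQ_{ij}^{d-1}Q_{j'i'}^dx_j=t_ix_i+O(\|Q-I\|^3).
$$
Both $T$ and $T_0=S((t_ix_i))$ lie in the range of $S$. On that range $g$ has a bounded inverse by Lemma 4.1, which proves the first estimate.

It follows that $\Gamma=\sum_it_i^2+O(\|Q-I\|^3)$. Finally, $M=I+O(\|Q-I\|^3)$ and $\log\det Q=-\frac12\|Q-I\|^2+O(\|Q-I\|^3)$. ∎

### 4.2 The exponent of one pair

The real part of the following calculation parallels the two-point calculation in [15].

**Proposition 4.3.** *Consider one pair at level $t$ with $0<q=|Q_{12}|<1$. Put $\mu=\sum_{j=0}^{p-2}q^{2j}$, so that $1+q^2\le\mu\le p-1$. Then $\Psi\le\phi_t(1)-\phi_t(\mu)$.*

*Proof.* Since $\det M/\det Q=\mu$, we must show that
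$$
\|T\|^2\ge t^2\Big(2-\frac{\mu-1}{\mu+p-1}\Big). \tag{7}
$$
After changing the basis and the phase of $x_2$, both vectors are real and $\langle x_1,x_2\rangle=q$. Equations (4) become $g_1(T)=\zeta tx_1$ and $g_2(T)=\bar\zeta tx_2$, with $|\zeta|=1$.

The real antisymmetric matrix $\operatorname{Im}T$ has operator norm at least $t|\operatorname{Im}\zeta|$. Hence $\|\operatorname{Im}T\|^2\ge2t^2(\operatorname{Im}\zeta)^2$.

For the real part, take $w_i=x_i+\beta(x_{i'}-qx_i)/(1-q^2)$ with $\beta\in\mathbb R$. Put $r=q^{p-2}$ and $a=\sum_{j=0}^{d-1}q^{2j}$. Formula (5) gives
$$
\tfrac12\|S(w)\|^2=1+q^p+2\beta q^{p-1}+\frac{\beta^2}{p}\big(a+(p-1)r\big).
$$
The minimum over $\beta$ is $(\mu+(p-1)r)/(a+(p-1)r)$. We have $\operatorname{tr}(S(w)\operatorname{Re}T)=2t\operatorname{Re}\zeta$ and $\mu-a=r(\mu-1)/(1+r)$. So the Cauchy–Schwarz inequality yields
$$
\|\operatorname{Re}T\|^2\ge t^2(\operatorname{Re}\zeta)^2\Big(2-\frac{2r(\mu-1)}{(1+r)(\mu+(p-1)r)}\Big).
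$$
The arithmetic–geometric mean inequality gives $\mu\ge(p-1)r$. Therefore
$$
(1+r)(\mu+(p-1)r)-2r(\mu+p-1)=(1-r)(\mu-(p-1)r)\ge0.
$$
Adding the bounds for the real and imaginary parts proves (7). ∎

### 4.3 The exponent of two blocks

**Proposition 4.4.** *Suppose that the two vectors of each pair are orthogonal, all levels equal $E_0$, and $\det M>0$. If $Q\ne I$, then $\Psi<0$.*

*Proof.* If $\det Q=0$, then $\Psi=-\infty$. Otherwise $q=\max_{i\ne j}|Q_{ij}|$ lies in $(0,1)$. Renumber the vectors, keeping the blocks consecutive, so that $q=|Q_{j1}|$ for some $j>1$.

Let $\tilde x_i$ and $\tilde z_i$ be the unnormalized Gram–Schmidt vectors of $(x_i)$ and $(z_i)$. Put $\mu_i=\|\tilde z_i\|^2/\|\tilde x_i\|^2$, so that $\prod_i\mu_i=\det M/\det Q$. The unit vector
$$
\|\tilde x_i\|^{-1}\,\overline{\tilde x_i}\otimes\bar x_i^{d-2}\otimes x_{i'}^d
$$
is orthogonal to $z_1,\dots,z_{i-1}$ and has inner product $\|\tilde x_i\|$ with $z_i$. Thus $\mu_i\ge1=\mu_1$.

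Put $a_i=pE_0/(\mu_i+p-1)$. Define $w$ by expanding each $\tilde z_i$ in terms of $z_1,\dots,z_i$ in the identity
$$
\sum_iw_iz_i^{\mathrm H}=\sum_i\frac{a_i}{\|\tilde x_i\|^2}\,\tilde x_i\tilde z_i^{\mathrm H}. \tag{8}
$$
Then $w_i\in\operatorname{span}(\tilde x_i,\dots,\tilde x_k)$, and $\Lambda$ is lower triangular with diagonal $(a_i)$.

We now evaluate (5). Its first term is $\sum_i\mu_ia_i^2$ and its second is $(d-1)\sum_ia_i^2$. A nonzero summand in the third term requires $j\ge i$ and $i'\ge j'$, so $i$ and $j$ lie in one block. Orthogonality within pairs then forces $i=j$, and the third term is $d\sum_ia_ia_{i'}$. Inserting $w$ in (6) and using Lemma 2.1, we obtain
$$
\Psi\le\sum_i\big(\phi_{E_0}(1)-\phi_{E_0}(\mu_i)\big)-\frac14\sum_i(a_i-a_{i'})^2\le0.
$$

Suppose that $\Psi=0$. Then $w$ attains the supremum in (6), and $a_i=a_{i'}$. The same construction with the indices in reverse order gives a maximizer $\hat w$. Its matrix $\hat\Lambda$ is upper triangular, with real diagonal entries $\hat a_i=\hat a_{i'}$.

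Strict convexity of the squared norm gives $S(w)=S(\hat w)$. By Lemma 4.1, $w_i-\hat w_i=\alpha_ix_i$ with $\alpha_{i'}=-\bar\alpha_i$. But $\alpha_i=a_i-\hat a_i$ is real and equals $\alpha_{i'}$. Hence $w=\hat w$, and $\Lambda$ is diagonal.

Multiplying (8) by $x_j^{\mathrm H}$ on the left and by $z_1$ on the right now gives $a_jM_{j1}=a_1Q_{j1}$. Since $0<a_j\le a_1$, we get $q\le|M_{j1}|\le q^{p-1}$. This contradicts $0<q<1$. ∎

## 5 Counting stationary configurations

Fix $E_\infty<E_1<E_2<E_0$, and put $K=2E_0+3+\sup_n\mathbb E\sigma$. By (G1), $\mathbb P(\sigma>K)\le e^{-n}$. In this section all levels lie in $[E_2,K]$. We write $t_B$ for the level of a block $B$.

### 5.1 Hessians

The function $h_B=p^{-1}\sum_{i\in B}\langle x_i^d,Fx_{i'}^d\rangle$ is real and has Euclidean gradient $(g_i)_{i\in B}$. It descends to the quotient $\mathbb S^B/U(1)$ by a common phase. Stationary blocks are its critical points with positive value.

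Let $W_B=W_B(F)$ be the compression of its Euclidean Hessian to the real space $\bigoplus_{i\in B}x_i^\perp$. Choose orthonormal bases $(e_{ia})_a$ of the complex spaces $x_i^\perp$. Then $(W_B\xi)_i=A_i\xi_{i'}+R_i\bar\xi_i$, where
$$
(A_i)_{ab}=d\langle e_{ia}\otimes x_i^{d-1},F(e_{i'b}\otimes x_{i'}^{d-1})\rangle,\qquad
(R_i)_{ab}=(d-1)\langle e_{ia}\otimes e_{ib}\otimes x_i^{d-2},Fx_{i'}^d\rangle.
$$
In particular,
$$
\|W_B(F)\|_{\rm op}\le p\,\sigma(F),\qquad\|W_B(F)\|\le C\|F\|. \tag{9}
$$

At a stationary block, the Riemannian Hessian on this space is $W_B-t_BI$. A pair has one further tangent direction, $(\mathbf ix_1,-\mathbf ix_2)$. Differentiating $g$ along it shows that it is an eigenvector of the Riemannian Hessian, with eigenvalue $-pt_B$.

Call a stationary block *regular* if $\|W_B\|_{\rm op}\le E_1$. Its *location* is the point $([x_i],[x_{i'}])$ of $\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$, where $i$ is its first index. We give each factor the distance $\arccos|\langle x,y\rangle|$ and regard $u$ as a function on the product.

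**Lemma 5.1.** *There are $r_0,\kappa>0$, independent of $n$, with the following property. Suppose $\sigma\le K$, and let $\omega$ be the location of a regular block of level $t\geq E_2$. Within distance $r_0$ of $\omega$, the function $u$ has no other critical point, and $u\le t-\kappa\operatorname{dist}(\cdot,\omega)^2$.*

*Proof.* For a pair, the first derivative of $\langle x^d,Fy^d\rangle$ vanishes in the directions $x_1^\perp\oplus x_2^\perp$. So its modulus and its real part agree to second order, and $u$ has Hessian $d(W_B-tI)\preceq-d(E_2-E_1)I$.

A single $x$ may be viewed as the pair $(x,x)$. In the coordinates $(\xi,\xi)$ and $(\mathbf i\xi,-\mathbf i\xi)$, the matrix of this pair is $W_B\oplus(-W_B)$. The same bound therefore holds.

Unit speed geodesics lift to curves $(x\cos as+\xi\sin as,\ y\cos bs+\xi'\sin bs)$, with unit vectors $\xi\perp x$, $\xi'\perp y$ and $a^2+b^2=1$. Along them, the first three derivatives of $\langle x^d,Fy^d\rangle$ are bounded by $CK$. Hence $u$ is $C$-Lipschitz, and its third derivatives along geodesics are bounded where $u\ge E_1$. Taylor's formula for $u$ and for its radial derivative proves the lemma. ∎

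For $Q\succ0$, let $\mathbb P_{x,t}$ and $\mathbb E_{x,t}$ refer to the law of $F$ conditioned on (4). Put
$$
Y=\mathbf 1_{\{\sigma\le K\}}\prod_B|\det(t_BI-W_B)|\,e^{-2n|B|\Omega(t_B)}.
$$

**Lemma 5.2.** *We have $\mathbb E_{x,t}Y^2\le Ce^\Gamma$. Moreover, there are $\delta_0,c_0>0$ such that, for a configuration of one block with $\|Q-I\|\le\delta_0$:*

*(i) $\mathbb P_{x,t}(\text{the block is not regular})\le e^{-c_0n}$;*

*(ii) if $t\le E_0+1$, then $\mathbb E_{x,t}[Y\mathbf 1_{\rm regular}]\ge c$.*

*Proof.* We begin without conditioning. We have $A_{i'}=A_i^{\mathrm H}$ and $R_i=R_i^{\mathrm T}$, and (2) gives
$$
\mathbb EA_iA_i^{\mathrm H}=\frac{n-1}{2n}I,\qquad \mathbb ER_i\bar R_i=\frac{d-1}{2d}I,\qquad\mathbb ER_i\bar A_i=\mathbb EA_iR_{i'}=0.
$$
Thus $\mathbb EW_B^2=(\frac{p-1}p-\frac1{2n})I$ for every $x$. By (9), fact (G4) applies with $v^2\le C/n$.

Choose smooth functions $\ell_t$ that equal $\log(t-s)$ for $|s|\le E_1$ and are at least $\log|t-s|$ for $|s|\le pK$. Since $t\in[E_2,K]$, their supports and their derivatives up to order six can be bounded uniformly. By (G4),
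$$
\mathbb E\|W_B\|_{\rm op}\le E_\infty+o(1),\qquad
\mathbb E\operatorname{tr}\ell_{t}(W_B)=2n|B|\Omega(t)+O(1). \tag{10}
$$
The function $\operatorname{tr}\ell_t(W_B(F))$ is $C\sqrt n$-Lipschitz in $F$. By (G1), each fixed exponential moment of its centered version is bounded independently of $n$.

Let $\Pi$ be the orthogonal projection of $\mathbb H$ onto the range of $S$, and put $G=F-\Pi F$. The conditional law is the law of $T+G$. Also $\mathbb E\|\Pi F\|^2\le k$, so $\|\Pi F\|$ has bounded exponential moments by (G1).

For $F'$ in the range of $S$, the compression of $W_B(F')$ to $(V^\perp)^B$ vanishes. Hence $W_B(T-\Pi F)$ has bounded rank. The trace of a Lipschitz function of a symmetric matrix is Lipschitz in the trace norm, so
$$
\big|\operatorname{tr}\ell_t(W_B(T+G))-\operatorname{tr}\ell_t(W_B(F))\big|\le C(\sqrt\Gamma+\|\Pi F\|). \tag{11}
$$
When $\sigma\le K$, we have $\log|\det(tI-W_B)|\le\operatorname{tr}\ell_t(W_B)$. Hölder's inequality, (10) and (11) now give $\mathbb E_{x,t}Y^2\le Ce^{C\sqrt\Gamma}\le Ce^\Gamma$.

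For (i), note that $W_B(T_0)=0$ when $Q=I$. Lemma 4.2 therefore gives $\|W_B(T)\|_{\rm op}\le C\delta_0$. Jensen's inequality gives $\mathbb E\|W_B(G)\|_{\rm op}\le\mathbb E\|W_B(F)\|_{\rm op}$. For small $\delta_0$, assertion (i) follows from (10) and (G1).

For (ii), we have $\|T\|\le2E_0+2$ when $\delta_0$ is small, and $\mathbb E\sigma(G)\le\mathbb E\sigma(F)$. So with probability at least $1/2$, all of the following hold: $\sigma(T+G)\le K$, the block is regular, $\|\Pi F\|\le3$, and $\operatorname{tr}\ell_t(W_B(F))$ is within $C$ of its mean. For a regular block, $\log\det(tI-W_B)=\operatorname{tr}\ell_t(W_B)$. Thus (10) and (11) give $Y\ge c$ on this event. ∎

### 5.2 The counting formula

Fix the block sizes, and let $\mathcal M=\prod_B\mathbb S^B/U(1)$. Let $\chi(x,F)\in\{0,1\}$ be a Borel function on $\mathcal M\times\mathbb H$ that is invariant under unitary changes of basis. Below, $dQ$ is Lebesgue measure on the entries above the diagonal, and $dt$ has one variable for each block.

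**Lemma 5.3.** *Count the stationary $x\in\mathcal M$ with $Q\succ0$, levels in $[E_2,K]$ and $\chi=1$, and set the count to zero if $\sigma>K$. Its expectation is $\int\rho\,dQ\,dt$, where*
$$
\rho\asymp n^{k(k-1)/2}\,e^{n\sum_i\Theta(t_i)+n\Psi}\Big(\frac{\det M}{\det Q}\Big)^kD^{-1/2}\,\mathbb E_{x,t}[Y\chi]. \tag{12}
$$
*For each fixed $\epsilon>0$, on the set $\det M\ge\epsilon$ we have*
$$
\rho\le C_\epsilon\,n^{k(k-1)/2}\,e^{n\sum_i\Theta(t_i)+(n-C)\Psi}\;\mathbb P_{x,t}(\chi=1)^{1/2}. \tag{13}
$$

*Proof.* The Kac–Rice formula [2, Chapter 6] expresses the expectation as an integral over $x$ and $t$. The integrand is the joint density of the gradient and the levels at $(0,t)$, multiplied by the conditional mean of $\chi\mathbf 1_{\{\sigma\le K\}}$ times the absolute Hessian determinant. Here the gradient is a surjective linear function of the finite-dimensional variable $F$, by Lemma 4.1. The formula is then an instance of the coarea formula and holds for Borel weights.

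The space $\mathbb L$ is the orthogonal sum of the tangent space of $\mathcal M$ and one radial direction for each block. Up to a constant, the joint density is therefore the density of $g$ on $\mathbb L$ at $(t_ix_i)$. The covariance of $g$ is $S^*S/(2n)$, so by Lemma 4.1 this density equals
$$
(n/\pi)^{k(n-1/2)}(p^k/\det M)^{n-k}D^{-1/2}e^{-n\Gamma}.
$$

By Stirling's formula,
$$
\operatorname{vol}\mathcal M\asymp\big(\pi^n/(n-1)!\big)^k\asymp(\pi e/n)^{kn}n^{k/2}.
$$
The Gram matrix of $k$ independent uniform vectors in $\mathbb S$ has density
$$
\pi^{-k(k-1)/2}\prod_{j=1}^k\frac{(n-1)!}{(n-j)!}\,(\det Q)^{n-k}\asymp n^{k(k-1)/2}(\det Q)^{n-k}.
$$
The conditional mean has order $e^{2n\sum_i\Omega(t_i)}\mathbb E_{x,t}[Y\chi]$, since the extra eigenvalues $-pt_B$ have order one. Multiplying these four quantities gives (12).

If $\det M\ge\epsilon$, then $(\det Q)^{-1}e^\Gamma\le C_\epsilon e^{-\Psi}$. So (13) follows from Lemmas 4.1 and 5.2 and the Cauchy–Schwarz inequality. ∎

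### 5.3 First and second moments

For small $\delta,\eta>0$ and $|t-E_0|\le\eta/2$, define two counts.

- $X_1(t)$ is the number of lines spanned by regular singles with level in $(t,E_0+\eta]$.
- $X_2(t)$ is the number of unordered pairs of lines given by regular pairs with $|Q_{12}|\le\delta$ and level in $(t,E_0+\eta]$.

Both are set to zero if $\sigma>K$. An unordered pair of lines counted by $X_2$ corresponds to exactly $2d$ stationary points in $\mathbb S^2/U(1)$. Put
$$
m_j(t)=n^{-1}e^{jn\Theta(t)}\qquad(j=1,2).
$$

**Proposition 5.4.** *There are $\delta,\eta>0$ such that, uniformly for $|t-E_0|\le\eta/2$,*
$$
\mathbb EX_j\asymp m_j,\qquad\mathbb EX_j(X_j-1)\le Cm_j^2,\qquad\mathbb EX_1X_2\le Cm_1m_2. \tag{14}
$$
*There is also an event $\mathcal G$, with $\mathbb P(\mathcal G^c)\le e^{-cn}$, on which the following hold for all such $t$.*

*(i) If $\lambda>t$, then $X_1(t)\ge1$ for $F$ or for $-F$.*

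*(ii) If $\sigma>t$, then every maximizer $([x],[y])$ of $u$ either has $[x]=[y]$ or is counted by $X_2(t)$.*

*Proof.* **Choice of parameters.** By Lemma 4.2, we may decrease $\delta_0$ so that $\Psi\le-\frac14\|Q-I\|^2$ whenever $\|Q-I\|\le\delta_0$.

Call two blocks *separated* if their locations are at distance at least $r_0$, also after interchanging the two lines of either block. By Lemma 5.1, two different objects counted by $X_1$ or $X_2$ are separated.

Consider two separated blocks, and suppose that the vectors within each pair are orthogonal. Let $B$ be the block that does not contain $i$. Bessel's inequality gives
$$
\sum_{j\ne i}|M_{ij}|=\sum_{j\in B}|Q_{ij}|^{d-1}|Q_{i'j'}|^d\le\sum_{j\in B}|Q_{i'j'}|^2\le1.
$$
Equality throughout would force $|Q_{ij}|=|Q_{i'j'}|=1$ for some $j$, contrary to separation. So $M$ is strictly diagonally dominant, and $\det M>0$.

The Gram matrices of these configurations form a compact set. On its part where $\|Q-I\|\ge\delta_0$, Proposition 4.4 gives $\Psi<0$ at level $E_0$. By upper semicontinuity and compactness, for sufficiently small $\delta\le\delta_0/2$ and $\eta$ we have
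$$
\det M\ge c,\qquad\Psi\le-c\|Q-I\|^2 \tag{15}
$$
for any two separated blocks whose pairs have overlap at most $\delta$ and whose levels are within $\eta$ of $E_0$.

Fix this $\delta$. By Lemma 2.1, the continuous function $2\Theta(s)+\phi_s(1)-\phi_s(\mu)$ is negative for $(s,\mu)\in[E_0,K]\times[1+\delta^2,p-1]$. By Proposition 4.3, we may therefore decrease $\eta$ so that one pair at level $s$ satisfies
$$
2\Theta(s)+\Psi\le-c\qquad\text{if }E_0-\eta\le s\le K\text{ and }\delta\le|Q_{12}|<1. \tag{16}
$$
We also require $\eta\le\min\{1,E_0-E_2\}$ and $2\Theta(E_0-\eta)\le c_0/4$.

**Moments.** Almost surely, no stationary configuration has $\det Q=0$ and $\det M>0$. Indeed, the configurations of rank $r<k$ form a semialgebraic set of dimension at most $2rn+2rk$. For each of them with $\det M>0$, the requirements $g_i\in V$ are $2k(n-r)$ independent real linear conditions on $F$, by (5). For large $n$, the tensors concerned thus form a set of dimension less than $\dim\mathbb H$.

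We may therefore use Lemma 5.3. We have
$$
\int e^{-cn\|Q-I\|^2}dQ\le Cn^{-k(k-1)/2},\qquad\int_t^Ke^{jn\Theta(s)}ds\le Cm_j(t),
$$
where the second estimate uses $\Theta'\le-c$. Together with (13), (15) and the choice of $\delta_0$, these prove all the upper bounds in (14).

For the lower bound on $\mathbb EX_j$, integrate (12) over $\|Q-I\|\le n^{-1/2}$ and levels in $(t,t+1/n]$. There $n\Psi\ge-C$ by Lemma 4.2, and Lemma 5.2(ii) applies.

**The event $\mathcal G$.** Put $\gamma=\min\{\eta/2,\kappa r_0^2/4\}$. Choose $0<\delta_1\le r_0/2$ so small that, when $\sigma\le K$, the function $u$ changes by less than $\gamma$ over distance $\delta_1$. Let $\mathcal G$ be the event that $\sigma\le K$ and that the stationary blocks of level at least $E_0-\eta$ satisfy two conditions:

(a) all singles of $F$ and $-F$, and all pairs with $|Q_{12}|\le\delta$, are regular and have level at most $E_0+\eta$;

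(b) there is no pair with $\delta\le|Q_{12}|\le\cos\delta_1$.

By (13) and Lemma 5.2(i), the expected number of exceptions to (a) on $\{\sigma\le K\}$ is at most
$$
Ce^{2n\Theta(E_0-\eta)-c_0n/2}+Ce^{n\Theta(E_0+\eta)}\le e^{-cn}.
$$
In the range of (b), $\det M$ is bounded below, so (13) and (16) give an exponentially small bound as well. Hence $\mathbb P(\mathcal G^c)\le e^{-cn}$.

Assertion (i) follows from (a). For (ii), conditions (a) and (b) leave only the case of a maximizer with $\operatorname{dist}([x],[y])\le\delta_1$. In that case $u(x,x)>\sigma-\gamma\ge E_0-\eta$.

Let $[v]$ maximize $u(v,v)$ on the connected component of $[x]$ in the set $\{[z]:u(z,z)\ge u(x,x)\}$. Then $v$ is a stationary single of $F$ or $-F$, and it is regular by (a). On the sphere of radius $r_0/2$ about $([v],[v])$, Lemma 5.1 gives
$$
u\le\sigma-\kappa r_0^2/4<u(x,x).
$$
By connectedness, $([x],[x])$ lies inside this sphere. The critical point $([x],[y])$ is then within distance $r_0$ of $([v],[v])$. By Lemma 5.1 the two points coincide, so $[x]=[y]$. ∎

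## 6 Proofs of the main theorems

Define $\tau_j$ by $m_j(\tau_j)=1$. Taylor's formula and (3) give
$$
\tau_j=E_0\Big(1-\frac{\log n}{2jn\log\nu}\Big)+O\Big(\frac{\log^2n}{n^2}\Big). \tag{17}
$$
Uniformly for $|s|\le2\log n$, we also have
$$
m_j(\tau_j+s/n)\sim e^{-j\theta s},\qquad m_1(\tau_2+s/n)\sim n^{-1/2}e^{-\theta s}. \tag{18}
$$
Every nonnegative integer $X$ satisfies $X-X(X-1)\le\mathbf 1_{\{X\ge1\}}\le X$. So Proposition 5.4 gives, for $|t-E_0|\le\eta/2$,
$$
\begin{aligned}
cm_1-Cm_1^2&\le\mathbb P(\lambda>t)\le Cm_1+e^{-cn},\\
cm_2-Cm_2^2&\le\mathbb P(\sigma>t)\le C(m_1+m_2)+e^{-cn}.
\end{aligned} \tag{19}
$$

*Proof of Theorem 3.2.* Put $N_1=\lambda$ and $N_2=\sigma$. By (18) and (19), for each fixed $s$,
$$
\limsup_{n\to\infty}\mathbb P(N_j>\tau_j+s/n)\le Ce^{-j\theta s}.
$$
The same estimates provide constants $s_0<s_1$ and $\epsilon>0$ such that, for large $n$,
$$
\mathbb P(N_j>\tau_j+s_0/n)\ge2\epsilon,\qquad\mathbb P(N_j>\tau_j+s_1/n)\le\epsilon.
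$$
By (G2), the function $s\mapsto\Phi^{-1}(\mathbb P(N_j\le\tau_j+s/n))$ is concave. Its value at $s_0$ is at most $\Phi^{-1}(1-2\epsilon)$, and its slope to the left of $s_0$ is at least a positive constant. Therefore
$$
\mathbb P(N_j\le\tau_j-s/n)\le Ce^{-cs^2}\qquad(s\ge0). \tag{20}
$$
Thus $N_j=\tau_j+O_P(1/n)$. Using (17) and multiplying by $\sqrt{2n}$ proves the theorem. ∎

*Proof of Theorem 3.1.* For the upper bound, apply (G3) to the sets $\{\sigma\le a\}$ and $\{\lambda\le b\}$. This gives
$$
\mathbb P(\sigma\le a,\ \lambda>b)\le\mathbb P(\sigma\le a)\,\mathbb P(\lambda>b).
$$
Let $L=\lceil\log n\rceil$, and divide the event $\sigma=\lambda$ according to the common value. By (18), (19) and (20),
$$
\begin{aligned}
\mathbb P(\sigma=\lambda)&\le\mathbb P(\lambda>\tau_2)+\sum_{l=0}^{L-1}\mathbb P\Big(\sigma\le\tau_2-\frac ln\Big)\mathbb P\Big(\lambda>\tau_2-\frac{l+1}n\Big)+\mathbb P\Big(\sigma\le\tau_2-\frac Ln\Big)\\
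&\le\frac C{\sqrt n}\Big(1+\sum_{l\ge0}e^{-cl^2+\theta l}\Big)+Ce^{-cL^2}\le\frac C{\sqrt n}.
\end{aligned}
$$

For the lower bound, take $t=\tau_2+s/n$ with $s$ a large constant. On the event $\mathcal G\cap\{X_1(t)\ge1,\ X_2(t)=0\}$ we have $\sigma>t$, so Proposition 5.4(ii) gives $\sigma=\lambda$. Moreover,
$$
\mathbf 1_{\{X_1\ge1,\,X_2=0\}}\ge X_1-X_1(X_1-1)-X_1X_2.
$$
By (14), it follows that
$$
\mathbb P(\sigma=\lambda)\ge m_1(t)\big(c-Cm_1(t)-Cm_2(t)\big)-e^{-cn}.
$$
By (18), we can fix $s$ so that the bracket is at least $c/2$ for large $n$. Since $m_1(t)\asymp n^{-1/2}$, the lower bound follows. ∎

## 7 Application

For Hermitian matrices, [12, Proposition 5.3] recovers a symmetric solution as a linear combination of the two vectors of a decoupled solution. Theorem 3.2 shows that decoupling a Gaussian CPS tensor changes the optimal value very little, so one might expect a similar recovery to be nearly optimal. The next result shows that it is not. Its proof shows that, on the plane of an optimal pair, the tensor is close to a multiple of the counterexample $\bar x_1^dx_2^d+\bar x_2^dx_1^d$.

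**Theorem 7.1.** *Let $d\ge2$ be fixed, let $F$ be a standard Gaussian CPS tensor, and let $n\to\infty$. Uniformly over the maximizers $(x,y)\in\mathbb S^2$ of $u$, we have $|\langle x,y\rangle|=O_P(n^{-1/2})$ and*
$$
\max_{v\in\mathbb S\cap\operatorname{span}(x,y)}|\langle v^d,Fv^d\rangle|=\big(2^{1-d}+O_P(n^{-1/2})\big)\lambda(F).
$$

*Proof.* We keep the scaling of Section 2.2. Fix $s>0$ and put $t=\tau_2-s/n$. By Theorem 3.1, (20) and Proposition 5.4(ii), every maximizer is counted by $X_2(t)$, except with probability $Ce^{-cs^2}+o(1)$.

For $A\ge1$, call a counted pair *exceptional* if $|Q_{12}|>An^{-1/2}$ or $\|(F-T)|_V\|>An^{-1/2}$. Here $|_V$ restricts all modes to $V$. Under $\mathbb P_{x,t}$, the mean of $\|(F-T)|_V\|^2$ is at most $(d+1)^2/(2n)$, and the same holds at every other level. By Markov's inequality, (13) and Lemma 4.2, the expected number of exceptional pairs is at most
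$$
C(e^{-cA^2}+A^{-1})\,m_2(t)\le Ce^{2\theta s}/A.
$$

Choose first $s$ and then $A$ large. With probability as close to one as desired, every maximizer then satisfies $|\langle x,y\rangle|=O(n^{-1/2})$ and, by Lemma 4.2,
$$
F|_V=\sigma\big(x^d(y^d)^{\mathrm H}+y^d(x^d)^{\mathrm H}\big)+O(n^{-1/2}).
$$
For orthonormal $x,y$, the maximum of $|2\operatorname{Re}(\langle v,x\rangle^d\langle y,v\rangle^d)|$ over unit $v$ is $2^{1-d}$. For nearly orthonormal $x,y$ it changes by $O(|\langle x,y\rangle|)$. Theorem 3.2 allows us to replace $\sigma$ by $\lambda$, which completes the proof. ∎

## 8 Conclusion

The table compares Hermitian matrices with standard Gaussian CPS tensors of fixed higher order, as $n\to\infty$.

| Quantity | $d=1$ | $d\ge2$ | Result |
|---|---|---|---|
| Probability of (1) | $1$ | $\asymp n^{-1/2}$ | Theorem 3.1 |
| $\sigma/\lambda$ | $1$ | $1+\frac{\log n}{4n\log\nu}+O_P(1/n)$ | Theorem 3.2 |
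| Fraction of $\lambda$ attained in the span of an optimal pair | $1$ | $2^{1-d}+O_P(n^{-1/2})$ | Theorem 7.1 |

We have not shown that $\sqrt n\,\mathbb P(\sigma=\lambda)$ converges. Our proofs also do not treat non-Gaussian entries or an order that grows with the dimension.
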